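# Sharp Constants for Private Mean Estimation at Polynomially Small δ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the mean of $n$ vectors in the $d$-dimensional unit ball under $(\varepsilon,\delta)$-differential privacy with a trusted curator. The Gaussian mechanism is order-optimal for this task, and in high dimension it is optimal among mechanisms that add data-independent noise. We determine the leading constant over all mechanisms. For $d\gg\log(1/\delta)$ and zero-out adjacency, the minimax mean squared error in the worst direction is

$$\Bigl(1+\sqrt{\lambda(2-\lambda)}+o(1)\Bigr)\frac{\log(1/\delta)}{\varepsilon^2n^2},\qquad \lambda=\min\Bigl\{1,\frac{\log n}{\log(1/\delta)}\Bigr\}.$$

The Gaussian mechanism has constant $2$, so it is asymptotically optimal exactly when $\delta\ge n^{-1-o(1)}$. The same threshold holds under replace-one adjacency, where the improvement reaches a factor of $8$. Our optimal zero-out mechanism is a polynomial-time rejection sampler, and it gives the same saving for full-batch noisy gradient descent.

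## 1 Introduction

Releasing a sum of bounded vectors is the basic operation of learning under differential privacy (DP) [9]. The standard method is the Gaussian mechanism, which adds independent noise of variance about $2\log(1/\delta)/\varepsilon^2$ to each coordinate. Fingerprinting arguments show that this variance has the right order [6, 14]. In high dimension, no other additive noise distribution improves it [16].

These results leave the optimal constant open, because a curator need not choose the noise independently of the data. The Gaussian mechanism pays the factor $\log(1/\delta)$ to cover the rare event that the noise is strongly aligned with one record. A curator can see this event and suppress it. However, doing so creates a new leak, since one record can affect what happens to all the others.

We determine how much can be gained. The answer depends on the number of records, which plays no role in calibrating the Gaussian mechanism for a sum. At $\delta=n^{-c}$ with $c\ge1$, the constant $2$ can be replaced by

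$$1+\frac{\sqrt{2c-1}}{c},$$

and no mechanism does better. The customary requirement that $\delta$ be polynomially smaller than $1/n$ is therefore exactly the condition under which the Gaussian mechanism is suboptimal.

The result is sharp for the error in the worst direction whenever $d\gg\log(1/\delta)$. For the total squared error, it is sharp when $d$ is also subpolynomial in $n$. The improvement itself holds in every dimension.

### 1.1 Related Work and Contributions

**Lower bounds.** Bun, Ullman and Vadhan [6] used fingerprinting codes to obtain the dependence on $d$. Steinke and Ullman [14] added the factor $\log(1/\delta)$ by repeating records and applying group privacy, and Cai, Wang and Zhang [7] treated statistical estimation. These bounds hold up to constant factors. We also use repeated records, together with the inner-product statistic of tracing attacks [10]. To reach the sharp constant, we let the records of a group turn gradually into new directions.

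**Upper bounds.** Balle and Wang [4] calibrated the Gaussian mechanism exactly. Dong, Su and Zhang [8] showed that Gaussian noise is optimal within a class of high-dimensional additive mechanisms. The closest work is by Wei, Bienstock and Polychroniadou [16], who prove that it is optimal among all additive noise distributions as $d\to\infty$, for sufficiently strong privacy requirements. Other additive mechanisms help in low dimension [11, 12, 16]. For a single record, the optimal unbiased pure-DP randomizer is known and is not additive [1].

**Tools.** Our mechanism adapts three existing devices. The first is the unit shift of a threshold from the analysis of the sparse vector technique [9]. The second is a privacy blanket [3], a component shared by neighboring output laws. As in Takagi and Liew [15], our blanket is the output law with a record zeroed out. The third is Lipschitz extension of a log-density [5], which we apply only over sub-datasets.

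**Contributions.**

- We prove a constant-sharp lower bound for arbitrary mechanisms, including biased ones. The bound holds with probability tending to one.
- We give a matching polynomial-time mechanism, which also applies to adaptively chosen sums.
- We show that, under both zero-out and replace-one adjacency, the Gaussian mechanism is asymptotically optimal in the worst direction if and only if $\delta\ge n^{-1-o(1)}$.

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean, $\mathbb B^d$ is the unit ball, and $t_+=\max\{t,0\}$. Inequalities between vectors hold coordinatewise. We write

$$L=\log(1/\delta),\qquad C(\lambda)=1+\sqrt{\lambda(2-\lambda)}=\Bigl(\sqrt{\lambda/2}+\sqrt{1-\lambda/2}\Bigr)^2 .$$

The function $C$ increases strictly from $1$ to $2$ on $[0,1]$.

### 2.2 Differential Privacy

A dataset is a list $S=(x_1,\dots,x_n)$ of records, any of which may be zero. Two datasets are *replace-one neighbors* if they differ in one position. They are *zero-out neighbors* [13] if, in addition, one of them has a zero in that position.

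**Definition 2.1.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

Replace-one DP implies zero-out DP. For datasets $h$ steps apart, iterating the definition gives

$$\Pr[M(S)\in E]\le e^{\varepsilon h}\bigl(\Pr[M(S')\in E]+h\delta\bigr).\tag{1}$$

### 2.3 Adaptive Noisy Sums

A transcript is a vector $y=(y_1,\dots,y_T)\in\mathbb R^{dT}$. A map $m:\mathbb R^{dT}\to\mathbb R^{dT}$ is *predictable* if its $t$-th block is a measurable function of $y_1,\dots,y_{t-1}$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_{dT})$. Integrating one block at a time shows that

$$\int\varphi(y-m(y))\,dy=1\quad\text{for every predictable }m.\tag{2}$$

This density can be sampled block by block.

In our upper bounds, a record is a predictable map $x_i$ with $\|x_i(y)\|\le1$ for all $y$. The *Gaussian transcript* of $S$ has density

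$$p_S(y)=\varphi\Bigl(y-\sum_i x_i(y)\Bigr).$$

Mean estimation is the case $T=1$. In full-batch noisy gradient descent, the $t$-th block of $x_i$ is the $i$-th gradient at the current iterate, clipped to norm $1$ and divided by $\sqrt T$.

## 3 The Minimax Constant for Mean Estimation

### 3.1 Main Result

We first fix the scaling.

**Definition 3.1 ($\lambda$-regime).** A sequence of parameters $(n,d,\varepsilon,\delta)$ is in the *$\lambda$-regime* if

$$L\to\infty,\qquad 0<\varepsilon\le1,\qquad \log(1/\varepsilon)=o(L),\qquad d/L\to\infty,\tag{3}$$

and moreover $\varepsilon n\ge L^3$ and $\min\{1,(\log n)/L\}\to\lambda$.

For example, fixed $\varepsilon$, $\delta=n^{-c}$ and $d\gg\log n$ give $\lambda=\min\{1,1/c\}$. A condition on $d$ is needed, since pure DP attains variance $O(d/\varepsilon^2)$ per coordinate [11].

**Problem formulation.** We estimate the sum. Dividing the errors below by $n^2$ gives those for the mean. For $M:(\mathbb B^d)^n\to\mathbb R^d$, define

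$$V(M)=\sup_S\sup_{\|v\|=1}\mathbb E\Bigl\langle M(S)-\sum_ix_i,\,v\Bigr\rangle^2,\qquad \bar V(M)=\sup_S\frac1d\,\mathbb E\Bigl\|M(S)-\sum_ix_i\Bigr\|^2 .$$

We have $\bar V\le V$. Let $V^\star_{\rm zo}$ and $V^\star_{\rm rep}$ be the infima of $V$ over $(\varepsilon,\delta)$-DP mechanisms under the two adjacencies, and define $\bar V^\star_{\rm zo}$ and $\bar V^\star_{\rm rep}$ likewise.

For the Gaussian mechanism, both errors equal the noise variance. Under (3), exact calibration [4] gives $(2+o(1))L/\varepsilon^2$ for zero-out adjacency and $(8+o(1))L/\varepsilon^2$ for replace-one adjacency.

**Theorem 3.2 (Minimax constant).** *In the $\lambda$-regime,*

$$V^\star_{\rm zo}=\bigl(C(\lambda)+o(1)\bigr)\frac{L}{\varepsilon^2},$$

*and*

$$\max\{C(\lambda),8\lambda\}-o(1)\ \le\ \frac{\varepsilon^2V^\star_{\rm rep}}{L}\ \le\ \Bigl(\sqrt{C(\lambda)}+\sqrt{2\lambda}\Bigr)^2+o(1).$$

*The upper bounds also hold for $\bar V^\star$. So do the lower bounds if $\log d=o(L)$ and $\varepsilon n/(dL\log d)\to\infty$.*

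The proof, in Appendix A.6, combines the two bounds described next.

### 3.2 Matching Bounds

**Lower bound.** A mechanism cannot shape its error along a direction it has not seen, so the error has Gaussian tails there. We insert a group of records along a path that repeatedly turns into unseen directions. Each turn gains more from the Gaussian tail than (1) gives back, which drives the probability of a certain orthant down to about $\delta$. A single error vector, however, cannot avoid the orthants of many independently oriented groups.

**Theorem 3.3.** *Assume (3), and let $Q=\varepsilon n/(dL\log d)$. Suppose that $Q\to\infty$ and $\min\{1,(\log Q)/L\}\to\lambda$. Fix $0<s<C(\lambda)$. For every sequence of zero-out $(\varepsilon,\delta)$-DP mechanisms, there are datasets $S$ with*

$$\Pr\Bigl[\bigl\|M(S)-\textstyle\sum_ix_i\bigr\|^2<s\,dL/\varepsilon^2\Bigr]\to0 .$$

*Under replace-one adjacency, the conclusion also holds for every $0<s<8\lambda$.*

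The proof is in Appendix A.5.

**Upper bound.** The upper bounds are constructive. They follow from the non-asymptotic guarantees of Theorems 4.3 and 4.5.

### 3.3 Suboptimality of the Gaussian Mechanism

The two replace-one bounds agree at $\lambda=0$ and $\lambda=1$, and the upper one is below $8$ whenever $\lambda<1$. Theorem 3.2 therefore gives the following dichotomy.

**Corollary 3.4.** *In the $\lambda$-regime, under either adjacency, the Gaussian mechanism is asymptotically minimax for $V$ if and only if $\lambda=1$. At $\lambda=0$, its error exceeds the optimum by a factor $2+o(1)$ under zero-out adjacency and $8+o(1)$ under replace-one adjacency.*

## 4 Score-Corrected Gaussian Mechanism

Let $z$ be the noise in the Gaussian mechanism. The privacy loss of a record $x$ is about $\langle z,x\rangle/\sigma^2$, and we call $\langle z,x\rangle$ its *score*. We change the Gaussian density only where some record has an unusually large positive or negative score.

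### 4.1 Mechanism

Fix $\sigma>0$ and $\beta\in(0,1/10]$. Put $\ell=\log(n/\beta)$, and assume $\ell\le\log(2/\delta)$. Set

$$\rho=\sqrt{\ell/2}+\sqrt{\log(2/\delta)-\ell/2},\qquad a=\sigma\sqrt{2\ell},\qquad A=\sigma\rho,\qquad \kappa=\beta/n .$$

These choices give

$$a\le A,\qquad e^{-a^2/2\sigma^2}=\kappa,\qquad e^{-(A^2+(A-a)^2)/2\sigma^2}=\delta/2 .\tag{4}$$

In the definitions below, the transcript $y$ is fixed and $x_i$ stands for the vector $x_i(y)$.

**Negative scores.** We add a blanket by allowing records to be partly removed at a price. Let

$$\Psi_S(z)=\min_{w\in[0,1]^n}\Bigl\{\tfrac12\Bigl\|z+\sum_iw_ix_i\Bigr\|^2+a\sum_iw_i\Bigr\},\qquad H_S(z)=\varphi(0)\,e^{-\Psi_S(z)/\sigma^2}.\tag{5}$$

By strict convexity of the squared norm, the residual $r_S(z)=z+\sum_iw_ix_i$ is the same for all minimizers $w$.

**Positive scores.** We penalize scores above a threshold $\theta$, and we charge for raising that threshold:

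$$\Phi_S(r)=\min_{\theta\ge a}\Bigl\{c(\theta)+\sum_i\bigl(\langle r,x_i\rangle-\theta\bigr)_+\Bigr\},\qquad c(\theta)=\int_a^\theta(A-t)_+\,dt .\tag{6}$$

The objective is concave between consecutive scores and nondecreasing beyond the largest. Its minimum is thus attained at $a$ or at a score, and can be found by sorting.

The mechanism outputs $y$ with density proportional to

$$F_S(y)=H_S(z)\,e^{-\Phi_S(r_S(z))/\sigma^2},\qquad z=y-\sum_ix_i .$$

**Sampling.** Define a list of indices $W_S(z)$ recursively. If $\langle z,x_i\rangle\ge-a$ for all $i$, the list is empty. Otherwise, take the least $i$ with $\langle r_S(z),x_i\rangle\le-a$, and let the list be $i$ followed by $W_S(z+ax_i)$.

**Lemma 4.1.** *The list $W_S(z)=(i_1,\dots,i_k)$ is well defined and finite, and*

$$H_S(z)\le\kappa^k\varphi\Bigl(z+a\sum_{j\le k}x_{i_j}\Bigr).$$

*Consequently, $\int H_S(y-m(y))\,dy\le1/(1-\beta)$ for every predictable $m$.*

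The proof is in Appendix A.1. Since $F_S\le H_S$, the lemma provides an envelope for rejection sampling.

> **Algorithm 1: Score-Corrected Gaussian Mechanism**
>
> 1. Draw $k\ge0$ with probability $(1-\beta)\beta^k$. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$.
> 2. Draw $y$ from the density $q(y)=\varphi\bigl(y-\sum_ix_i(y)+a\sum_{j\le k}x_{i_j}(y)\bigr)$. Set $z=y-\sum_ix_i(y)$.
> 3. If $W_S(z)=(i_1,\dots,i_k)$, output $y$ with probability $F_S(y)/(\kappa^kq(y))$.
> 4. If nothing was output, return to step 1.

Only the accepted transcript is released.

### 4.2 Analysis and Choice of Parameters

The penalty caps a record's own contribution to the privacy loss at $\theta$. The record moves every other score by at most $1$, which we absorb by raising $\theta$ by $1$ at cost at most $(A-\theta)_+$. For $\theta\le A$, these two contributions add up to $A$.

**Lemma 4.2.** *Let $S'$ be obtained from $S$ by replacing a zero record with $x$. Let $\|r-r'\|\le1$, $u=\langle r',x\rangle$ and $\psi(u)=\max\{u,-a\}$. Then*

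$$\psi(u)+\Phi_S(r)-\Phi_{S'}(r')\ge-A .$$

*The same expression is at most $A$, unless both $u>A$ and $\Phi_{S'}(r')\ge(A-a)^2/2$.*

See Appendix A.2 for the proof. The exceptional case carries two small factors, one from the large score and one from the penalty. By (4), their product is $\delta/2$.

**Theorem 4.3.** *For any adaptive noisy sum, Algorithm 1 has the following properties.*

1. *It is $(\rho/\sigma+1/\sigma^2+4\beta,\ \delta)$-DP under zero-out adjacency.*
2. *Its output is within total variation distance $3\beta$ of the Gaussian transcript $p_S$.*
3. *For $T=1$, it satisfies $V\le\sigma^2(1+4\beta(1+\ell))$.*
4. *In expectation, it uses at most $1+4\beta$ trials and solves at most $2\beta$ convex quadratic programs. Apart from these programs and evaluating the records, a trial takes $O(ndT+n\log n)$ expected arithmetic operations.*

The proof is in Appendix A.3.

In the $\lambda$-regime with $\lambda<1$, take $\beta=\varepsilon/L^2$, and choose $\sigma$ so that the privacy parameter in part 1 equals $\varepsilon$. Then

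$$\ell=(\lambda+o(1))L,\qquad \beta(1+\ell)\to0,\qquad \sigma^2=(1+o(1))\frac{\rho^2}{\varepsilon^2}=(C(\lambda)+o(1))\frac L{\varepsilon^2}.\tag{7}$$

In particular, $\ell\le\log(2/\delta)$ eventually. Rescaling the transcript by $\sqrt T$ gives the following consequence.

**Corollary 4.4 (Noisy gradient descent).** *In the $\lambda$-regime with $\lambda<1$, there is an efficient zero-out $(\varepsilon,\delta)$-DP algorithm whose $T$ iterates are jointly within total variation distance $o(1)$ of full-batch noisy gradient descent with unit clipping norm and per-step noise variance $(C(\lambda)+o(1))TL/\varepsilon^2$ on the gradient sum.*

No convexity is needed. Exact accounting for the uncorrected transcript requires variance $(2+o(1))TL/\varepsilon^2$.

### 4.3 The Replace-One Case

A replacement consists of a removal and an insertion. We make the removal cheap by applying the two corrections in the opposite order. Let $S\setminus J$ be $S$ with the records in $J$ set to zero, and define

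$$G_S(y)=\varphi(z)\,e^{-\Phi_S(z)/\sigma^2},\qquad \tilde F_S(y)=\max_{J\subseteq\{1,\dots,n\}}e^{-a|J|/\sigma^2}G_{S\setminus J}(y),$$

where again $z=y-\sum_ix_i$.

**Theorem 4.5.** *The mechanism with density proportional to $\tilde F_S$ is $((\rho+\sqrt{2\ell})/\sigma+1/\sigma^2+4\beta,\ \delta)$-DP under replace-one adjacency. It satisfies parts 2 and 3 of Theorem 4.3.*

The proof is in Appendix A.4. We do not know how to evaluate $\tilde F_S$ in polynomial time.

## 5 Numerical Values

The table evaluates the limiting constants of Theorem 3.2, in units of $L/\varepsilon^2$.

| $\delta$ | Zero-out optimum (Gaussian: 2) | Replace-one optimum (Gaussian: 8) |
|---|---|---|
| $n^{-1}$ | 2 | 8 |
| $n^{-2}$ | 1.87 | between 4 and 5.60 |
| $n^{-5}$ | 1.60 | between 1.60 and 3.60 |
| $n^{-\log n}$ | 1 | 1 |

Lower-order terms matter at moderate parameter values. There, Theorem 4.3 should be compared directly with the exact Gaussian calibration of [4].

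## 6 Discussion

**On the total squared error.** When $d$ is polynomial in $1/\delta$, our bounds on $\bar V^\star$ need not meet. The lower bound involves $\log(n/d)$ and requires $Q\to\infty$, whereas the upper bound involves $\log n$. This gap does not arise for $V^\star$, because a hard instance can be placed in a small subspace.

**On composition.** The correction is tuned to one pair $(\varepsilon,\delta)$. It should be applied once to the whole transcript, as in Corollary 4.4. We make no claim about Rényi divergences or about amplification by subsampling.

## 7 Conclusion

The optimal constant for private vector summation in the worst direction is $1+\sqrt{\lambda(2-\lambda)}$ under zero-out adjacency, and an efficient correction of the Gaussian mechanism attains it. Three questions remain: the exact replace-one constant for $0<\lambda<1$, an efficient version of Theorem 4.5, and the sharp total squared error in polynomial dimension.

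## References

[1] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[4] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.

[5] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[6] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[7] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[8] J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.

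[9] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[11] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[12] M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. ICML, 2025.

[13] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.

[14] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7(2), 2017.

[15] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

[16] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

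## Appendix A: Deferred Proofs

### A.1 Lemma 4.1

Let $\|v\|\le1$ and $t\ge0$. If $\langle r,v\rangle\ge t$, then $\|r-tv\|^2\le\|r\|^2-t^2$, so

$$\varphi(r)\le e^{-t^2/2\sigma^2}\varphi(r-tv).\tag{8}$$

Using a minimizer of (5) at $z$ as a feasible point at $z-tv$, we obtain

$$\langle r_S(z),v\rangle\ge t\quad\Longrightarrow\quad H_S(z)\le e^{-t^2/2\sigma^2}H_S(z-tv).\tag{9}$$

The objective in (5) is convex, and its partial derivative in $w_i$ is $\langle z+\sum_jw_jx_j,x_i\rangle+a$. If all $\langle z,x_i\rangle\ge-a$, then $w=0$ is optimal, so $r_S(z)=z$ and $H_S(z)=\varphi(z)$.

Otherwise $w=0$ is not optimal. A minimizer then has some $w_i>0$, which forces $\langle r_S(z),x_i\rangle\le-a$. For any index satisfying this inequality, (9) with $v=-x_i$ and $t=a$ gives $H_S(z)\le\kappa H_S(z+ax_i)$.

Since $0<H_S\le\varphi(0)$ and $\kappa<1$, the recursion stops. Multiplying the inequalities along it proves the first claim. In particular,

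$$H_S(z)\le\sum_{k\ge0}\kappa^k\sum_{i_1,\dots,i_k}\varphi\Bigl(z+a\sum_{j\le k}x_{i_j}\Bigr).\tag{10}$$

Put $z=y-m(y)$. By (2), each Gaussian term integrates to one, so the total is $\sum_k(n\kappa)^k=1/(1-\beta)$. ∎

### A.2 Lemma 4.2

For every record, $|\langle r-r',x_i\rangle|\le1$. Also $c(\theta+1)\le c(\theta)+(A-\theta)_+$, and zero records contribute nothing to (6).

**Lower bound.** Let $\theta$ attain $\Phi_S(r)$. Using $\theta+1$ in $\Phi_{S'}(r')$ gives

$$\Phi_{S'}(r')\le\Phi_S(r)+(A-a)+(u-a)_+ .$$

The claim follows from $(u-a)_+\le\psi(u)+a$.

**Upper bound.** Let $\theta$ attain $\Phi_{S'}(r')$. Using $\theta+1$ in $\Phi_S(r)$ gives

$$\Phi_S(r)\le\Phi_{S'}(r')+(A-\theta)_+-(u-\theta)_+ .$$

Hence

$$\psi(u)+\Phi_S(r)-\Phi_{S'}(r')\le\min\{\psi(u),\theta\}+(A-\theta)_+ .$$

The right side is at most $A$ if $\theta\le A$, and also if $\theta>A\ge u$. In the remaining case, $u>A$ and $\Phi_{S'}(r')\ge c(\theta)=(A-a)^2/2$. ∎

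### A.3 Theorem 4.3

**Step 1: Normalization.** Let $Z_S=\int F_S$. On the set where $|\langle z,x_i\rangle|\le a$ for all $i$, we have $F_S=p_S$. By (8) and (2), the complement of this set has $p_S$-probability at most $2n\kappa=2\beta$. Together with Lemma 4.1, this gives

$$1-2\beta\le Z_S\le\frac1{1-\beta}.\tag{11}$$

We will also use $((1-\beta)(1-2\beta))^{-1}\le1+4\beta$, which holds for $\beta\le1/10$.

**Step 2: Accuracy.** By Step 1, the densities $F_S/Z_S$ and $p_S$ have common mass at least $(1-\beta)(1-2\beta)\ge1-3\beta$. This is the bound in part 2. For $T=1$ and a unit vector $v$, (10) gives

$$\int\langle z,v\rangle^2\frac{F_S(y)}{Z_S}\,dy\le\frac1{1-2\beta}\sum_{k\ge0}\beta^k(\sigma^2+a^2k^2)\le\sigma^2(1+4\beta+4\beta\ell),$$

where we used $a^2=2\sigma^2\ell$ and $\sum_kk^2\beta^k=\beta(1+\beta)/(1-\beta)^3$. This is the bound in part 3.

**Step 3: The sampler.** A given list of length $k$ is proposed with probability $(1-\beta)\kappa^k$. For each $y$, only the list $W_S(z)$ can be accepted, and Lemma 4.1 shows that its acceptance probability is at most one. One trial therefore outputs $y$ with sub-density $(1-\beta)F_S(y)$. Hence the output density is $F_S/Z_S$, and the expected number of trials is $((1-\beta)Z_S)^{-1}\le1+4\beta$.

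Checking a list of length $k$ requires at most $k$ solutions of (5). If $k\ge1$, the first solution also gives $F_S(y)$. If the empty list passes the check, then $r_S(z)=z$ and no program is needed. Since $\mathbb Ek=\beta/(1-\beta)$, Wald's identity gives part 4.

**Step 4: Comparing neighbors.** Let $S'$ replace a zero record of $S$ by $x$, and fix $y$. Write $z,r,\Psi,\Phi$ and $z',r',\Psi',\Phi'$ for the quantities in $F_S(y)$ and $F_{S'}(y)$.

Substitute $\frac12\|v\|^2=\max_\xi\{\langle\xi,v\rangle-\frac12\|\xi\|^2\}$ in (5) and apply the minimax theorem. This gives

$$\Psi=\max_\xi f(\xi),\qquad f(\xi)=\langle\xi,y\rangle-\tfrac12\|\xi\|^2-\sum_i\psi(\langle\xi,x_i\rangle),$$

with maximizer $r$. For $S'$, the objective is $f'(\xi)=f(\xi)-\psi(\langle\xi,x\rangle)$, with maximizer $r'$.

Both objectives are $1$-strongly concave, so

$$\|r-r'\|^2\le f(r)-f(r')+f'(r')-f'(r)=\psi(\langle r,x\rangle)-\psi(\langle r',x\rangle)\le\|r-r'\| .$$

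Thus $\|r-r'\|\le1$. Let $u=\langle r',x\rangle$. Evaluating each objective at the other's maximizer gives

$$\psi(u)\le\Psi-\Psi'\le\psi(u)+1 .$$

Now $\sigma^2\log(F_{S'}/F_S)=\Psi-\Psi'+\Phi-\Phi'$. By Lemma 4.2, this is at least $-A$, and it is at most $A+1$ outside the exceptional case. In the exceptional case, (9) and (4) give

$$F_{S'}(y)\le e^{-(A-a)^2/2\sigma^2}H_{S'}(z')\le\tfrac\delta2H_{S'}(z'-Ax).$$

For every $y$, therefore,

$$e^{-A/\sigma^2}F_S(y)\le F_{S'}(y)\le e^{(A+1)/\sigma^2}F_S(y)+\tfrac\delta2H_{S'}(z'-Ax).\tag{12}$$

**Step 5: Privacy.** Integrate the right inequality in (12) over an event $E$. Lemma 4.1 and (11) yield

$$\Pr[M(S')\in E]\le(1+4\beta)\Bigl(e^{(A+1)/\sigma^2}\Pr[M(S)\in E]+\delta/2\Bigr).$$

The left inequality gives the reverse comparison with no additive term. Since $A=\sigma\rho$ and $1+4\beta\le\min\{e^{4\beta},2\}$, part 1 follows. ∎

### A.4 Theorem 4.5

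We have $G_S(y)\le\tilde F_S(y)\le H_S(z)$, where the second inequality takes $w$ to be the indicator of $J$ in (5). Both bounds equal $p_S(y)$ when all scores lie in $[-a,a]$. Steps 1 and 2 of Appendix A.3 therefore apply unchanged.

Let $S'$ replace a zero record of $S$, in position $j$, by $x$. Then $z=z'+x$. With $u=\langle z',x\rangle$,

$$\tfrac12\|z\|^2-\tfrac12\|z'\|^2\le\psi(u)+1 .$$

Apply Lemma 4.2 with $r=z$ and $r'=z'$, and use (8) in the exceptional case. This gives

$$G_{S'}(y)\le e^{(A+1)/\sigma^2}G_S(y)+\tfrac\delta2\varphi(z'-Ax).$$

Use this inequality for $S'\setminus J$ and $S\setminus J$ when $j\notin J$. When $j\in J$, these datasets coincide. Multiplying by $e^{-a|J|/\sigma^2}$ and maximizing over $J$, we obtain

$$\tilde F_{S'}(y)\le e^{(A+1)/\sigma^2}\tilde F_S(y)+\tfrac\delta2H_{S'}(z'-Ax).$$

Let $S''$ have any other record in position $j$. Adding $j$ to $J$ shows that $\tilde F_S\le e^{a/\sigma^2}\tilde F_{S''}$. Substitute this bound and integrate as in Step 5 of Appendix A.3. The resulting privacy parameter is $(A+a+1)/\sigma^2+4\beta$, as claimed. ∎

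### A.5 Theorem 3.3

Put $N=L/\varepsilon$. A *random frame* is a uniformly distributed $d\times p$ matrix with orthonormal columns. We use the spherical cap bound [2, Lemma 2.2]: a uniform unit vector $u\in\mathbb R^k$ satisfies

$$\Pr[u_1\ge t]\le e^{-kt^2/2}\qquad(t\ge0).\tag{13}$$

We first show that no direction avoids the orthants of many random frames.

**Lemma A.1.** *Under the assumptions of Theorem 3.3, fix $p\ge1$ and a constant $\mu$ with $\mu=0$ or $0<\mu<\lambda$. Let $\omega\in\mathbb R^p$ be a nonnegative unit vector, possibly varying along the sequence. Let $U_1,\dots,U_m$ be independent random frames, where $m=\Theta(n/N)$. Eventually, with probability at least $1-e^{-d}$,*

$$\frac1m\,\#\Bigl\{g:\ U_g^\top v\ge\sqrt{2\mu L/d}\;\omega\Bigr\}=e^{-(\mu+o(1))L}$$

*uniformly over unit vectors $v$.*

*Proof.* Fix $v$, and let $q_\pm$ be the probability that $U^\top v\ge(\sqrt{2\mu L}\,\omega\pm\mathbf 1)/\sqrt d$. The event defining $q_-$ implies $\langle U\omega,v\rangle\ge(\sqrt{2\mu L}-\sqrt p)/\sqrt d$. Thus (13) gives $q_-\le e^{-(\mu-o(1))L}$.

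For $q_+$, represent $U^\top v$ as the first $p$ coordinates of $X/\|X\|$, where $X\sim\mathcal N(0,I_d)$. Let $\zeta=\sqrt{L/d}$ and $b_i=(1+\zeta)(\sqrt{2\mu L}\,\omega_i+1)$. Suppose that $X_i\in[b_i,b_i+1]$ for $i\le p$ and that $\sum_{i>p}X_i^2\le d$. Then $\|X\|^2\le d+O(L)\le(1+\zeta)^2d$ eventually, so the event defining $q_+$ holds. By independence,

$$q_+\ge\tfrac12(2\pi)^{-p/2}\exp\Bigl(-\tfrac12\sum_{i\le p}(b_i+1)^2\Bigr)=e^{-(\mu+o(1))L}.$$

If $\mu=0$, this bound is at least a positive constant. In both cases, the assumptions on $Q$ imply $mq_+/(d\log d)\to\infty$.

Take a $d^{-1/2}$-net of the sphere with at most $(3\sqrt d)^d$ points. By Chernoff bounds, outside an event of probability $2(3\sqrt d)^de^{-mq_+/8}\le e^{-d}$, every net point has empirical frequency at least $q_+/2$ for the first event and at most $2q_-$ for the second. Passing from $v$ to a nearest net point changes each coordinate of $U_g^\top v$ by at most $d^{-1/2}$. The frequency in the statement therefore lies in $[q_+/2,\,2q_-]$. ∎

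**Step 1: Shells.** By continuity of $C$, choose $\mu<1$ as in Lemma A.1 with $s<C(\mu)$. The function $s'\mapsto\mu+(s'-\sqrt{2s'\mu})_+$ is nondecreasing and first reaches $1$ at $s'=C(\mu)$. We can therefore fix $\eta\in(0,1/5]$ with

$$\mu+\bigl(s'-\sqrt{2s'\mu}\bigr)_+\le1-5\eta\qquad\text{for all }s'\in[0,s].\tag{14}$$

Let $z$ be the output minus the true sum. For each of the constantly many integers $j\ge0$ with $s_j:=j\eta<s$, define the event

$$B_j=\bigl\{s_j\le\varepsilon^2\|z\|^2/(dL)<s_j+\eta\bigr\}.$$

We construct a random dataset for which every $\Pr[B_j]\to0$. Averaging then gives a fixed dataset as required.

**Step 2: A group of records for shell $j$.** Set

$$p=\lceil6/\eta^2\rceil,\qquad h=\lceil\eta N\rceil,\qquad \tau^2=(s_j+3\eta)L/\varepsilon^2,\qquad \Delta=\varepsilon\tau^2+h .$$

Define $t\in\mathbb R^p$ by $t_1=\Delta$ and $t_i=\sqrt{\Delta^2-(\Delta-h)^2}$ for $i\ge2$. Since $s_j+3\eta\le3$, every $i$ satisfies

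$$\frac{t_i^2}{2\tau^2}\ge\varepsilon h+\frac{h^2}{2\tau^2}\ge\varepsilon h+\frac{\eta^2L}6 .\tag{15}$$

With $e_i$ the standard basis of $\mathbb R^p$, define nonnegative unit vectors by

$$\omega_1=e_1,\qquad \Delta\omega_i=(\Delta-h)\omega_{i-1}+t_ie_i .$$

Phase $i$ of the group consists of $h$ copies of $\omega_i$. These lie in the span of $e_1,\dots,e_i$. Summing the recursion gives

$$t-h\sum_{i\le p}\omega_i=\varepsilon\tau^2\omega_p .$$

Let $\Delta_0=\sqrt{2s_j\mu}\,N$. Finish the group with $b=\lceil(\varepsilon\tau^2-\Delta_0)_+\rceil$ equal vectors of norm at most one whose sum is $(\varepsilon\tau^2-\Delta_0)_+\,\omega_p$. The group has $O(N)$ records, and its sum $\nu$ satisfies

$$0\le t-\nu\le\Delta_0\,\omega_p .\tag{16}$$

For every $j$, put $m=\Theta(n/N)$ copies of this group in the dataset, each embedded in $\mathbb R^d$ by its own independent random frame. Pad the dataset with zeros.

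**Step 3: Privacy makes an orthant unlikely.** Fix a group $g$ of type $j$, with frame $U$, and condition on all other groups. Let $Y_i$ be the output when only the first $i$ phases of $g$ are present, minus the sum of the other groups. Put $R^2=(s_j+2\eta)dL/\varepsilon^2$ and

$$P_i=\Pr\bigl[\|Y_i\|\le R,\ \langle Y_i,Ue_k\rangle\ge t_k\text{ for all }k\le i\bigr].$$

The dataset producing $Y_{i-1}$ depends only on the first $i-1$ columns of $U$. Given those columns and $Y_{i-1}$, the column $Ue_i$ is uniform on the unit sphere of their orthogonal complement. On $\{\|Y_{i-1}\|\le R\}$, (13) thus bounds the conditional probability of $\langle Y_{i-1},Ue_i\rangle\ge t_i$ by

$$e^{-(d-p)t_i^2/2R^2}\le e^{-t_i^2/2\tau^2}$$

for large $d$. Apply (1) for each fixed $U$, average over $U$, and use (15):

$$P_i\le e^{\varepsilon h}\bigl(e^{-t_i^2/2\tau^2}P_{i-1}+h\delta\bigr)\le e^{-\eta^2L/6}P_{i-1}+he^{\varepsilon h}\delta .$$

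Since $P_0\le1$ and $p\eta^2/6\ge1$, we obtain $P_p\le2phe^{\varepsilon h}\delta$.

On the full dataset, the output minus the sum of the other groups is $z+U\nu$. Define

$$E_g=\{\|z+U\nu\|\le R,\ U^\top z+\nu\ge t\}.$$

Apply (1) once more for the last $b$ records. Using $\log N=o(L)$ and then (14),

$$\Pr[E_g]\le(2ph+b)e^{\varepsilon(h+b)}\delta\le e^{((s_j-\sqrt{2s_j\mu})_++4\eta-1+o(1))L}\le e^{-(\mu+\eta-o(1))L}.\tag{17}$$

**Step 4: Small error makes many orthants occur.** Apply Lemma A.1 to the groups of type $j$, with $\omega=\omega_p$. Suppose that its conclusion and $B_j$ both hold.

Since $\|\nu\|=O(N)=o(\sqrt{dL}/\varepsilon)$, the norm condition in $E_g$ holds for all these groups. Moreover, at least a fraction $e^{-(\mu+o(1))L}$ of them satisfy

$$U_g^\top z\ge\|z\|\sqrt{2\mu L/d}\;\omega_p\ge\Delta_0\,\omega_p .$$

If $z=0$, then $j=0$ and every group satisfies this inequality. By (16), $E_g$ holds for each such group. Taking expectations and using (17) gives

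$$\Pr[B_j]\le e^{-d}+e^{-(\eta-o(1))L}\to0 .$$

This proves the zero-out claim.

**Step 5: Replace-one adjacency.** Let $0<s<8\lambda$, and choose $\mu<\lambda$ with $s<8\mu$. Choose $\gamma>0$ so small that $\gamma'=\gamma\sqrt{8\mu/s}$ satisfies $\mu+\gamma'<\lambda$. Note that $\gamma'>\gamma$.

Put $\eta=\gamma^2/2$, and define $s_j,B_j,R,\Delta_0$ as above. Now let $h=\lceil\gamma N\rceil$. The dataset has $m=\lfloor n/h\rfloor$ groups, padded with zeros. Group $g$ consists of $h$ copies of an independent uniform unit vector $u_g$. Define

$$E_g^\pm=\{\|z+hu_g\|\le R,\ \pm\langle z+hu_g,u_g\rangle\ge\Delta_0+h\}.$$

Here $z+hu_g$ is the output minus the sum of the other groups. Negating $u_g$ takes $h$ replacements and preserves the law of the dataset. Hence (1) gives

$$\Pr[E_g^+]\le e^{\varepsilon h}\bigl(\Pr[E_g^-]+h\delta\bigr).\tag{18}$$

On $E_g^-$, we have $-\langle z,u_g\rangle\ge\Delta_0+2h$ and, eventually, $\|z\|^2\le(s_j+3\eta)dL/\varepsilon^2$. Since $s_j\le s$ and $\mu+\gamma'\le1$,

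$$\bigl(\sqrt{2s_j\mu}+2\gamma\bigr)^2\ge2s_j(\mu+\gamma')+4\gamma^2\ge2(s_j+3\eta)(\mu+\gamma').$$

Thus $E_g^-$ implies $\langle-z/\|z\|,u_g\rangle\ge\sqrt{2(\mu+\gamma')L/d}$. Lemma A.1 with $p=1$ and parameter $\mu+\gamma'$ gives

$$\frac1m\sum_g\Pr[E_g^-]\le e^{-(\mu+\gamma'-o(1))L}+e^{-d}.$$

As in Step 4, the same lemma with parameter $\mu$ gives

$$\frac1m\sum_g\Pr[E_g^+]\ge e^{-(\mu+o(1))L}\bigl(\Pr[B_j]-e^{-d}\bigr).$$

Substitute both bounds into the average of (18). Since $d/L\to\infty$ and $\mu+\gamma'<1$,

$$\Pr[B_j]\le e^{-d}+e^{-(\gamma'-\gamma-o(1))L}\to0 .\qquad∎$$

### A.6 Theorem 3.2

**Upper bounds.** If $\lambda=1$, use the Gaussian mechanism. If $\lambda<1$, Theorem 4.3 and (7) give the zero-out bound. For replace-one adjacency, use Theorem 4.5 with the same $\beta$. Calibrating its privacy parameter to $\varepsilon$ gives

$$\sigma^2=(1+o(1))\frac{(\rho+\sqrt{2\ell})^2}{\varepsilon^2}=\Bigl(\bigl(\sqrt{C(\lambda)}+\sqrt{2\lambda}\bigr)^2+o(1)\Bigr)\frac L{\varepsilon^2}.$$

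Both bounds pass to $\bar V^\star$ because $\bar V\le V$.

**Lower bounds.** Suppose first that $\log d=o(L)$ and $Q\to\infty$. Then $\log Q=\log n-o(L)$, so Theorem 3.3 applies with the same $\lambda$. It gives $\bar V^\star\ge(s-o(1))L/\varepsilon^2$ for every admissible $s$, which proves the bounds on $\bar V^\star$.

For general $d$, put $d_0=\min\{d,\lfloor L^{3/2}\rfloor\}$. Restrict the inputs of a mechanism $M$ to the first $d_0$ coordinates, and project its output onto them. The resulting mechanism $M_0$ has the same privacy guarantee, and $\bar V(M_0)\le V(M)$. We have $d_0/L\to\infty$ and $\log d_0=o(L)$, while $\varepsilon n\ge L^3$ implies $\varepsilon n/(d_0L\log d_0)\to\infty$. The preceding case applies to $M_0$ and proves the bounds on $V^\star$. ∎
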